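# A short proof of the maximum curvature step theorem for nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the data space path followed by a least squares line search starts in a descent direction and has curvature at most $1/R$ up to an explicit arc length. Chavent proved that the step to this arc length does not pass the first stationary point of the residual, achieves a guaranteed residual, and satisfies a linear decrease condition. We derive this theorem, with the same hypotheses and constants, from one inequality: on that interval, the slope of the squared residual along the path is at most its slope along a certain circle of radius $R$. The inequality follows in a few lines from the triangle inequality for angles and the Cauchy–Schwarz inequality.

**Key-words:** least squares, line search, curvature, comparison theorem, geodesic.

## 1 Introduction

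The setting of this note is the problem

$$(\mathcal{LS})\qquad \text{minimize } f(x)=\tfrac12\|F(x)\|^2 \text{ over } \mathbb R^n, \tag{1}$$

where $F$ maps parameters to residuals in $\mathbb R^q$. An iteration of a descent method follows a curve issued from the current point $x^k$. The image of this curve by $F$ is a path $p$, and the natural place to stop is the first point where $\|p\|$ is stationary.

Chavent [1] showed that a bound $1/R$ on the curvature of $p$ is enough to choose a safe step. The worst case is a circle of radius $R$ bending away from the origin, and his *maximum curvature step* travels along $p$ as far as one would ideally travel along that circle. The guarantees for this step form the main theorem of [1], Theorem 3.1.

The proof in [1] goes through five propositions. It solves a differential equation for the distance from the origin to the tangent line, with the decrease of the squared residual as variable. Arc length then becomes a singular integral, which is compared with that of the circle through a second change of variable, not necessarily monotone. This is the only proof known to us; we have not consulted the later journal article [2].

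In section 2 we compare the two *slopes* at equal arc length instead. This needs no differential equation and no change of variable. The sign of the slope locates the stationary point, and its integral bounds the residual.

Section 3 translates these estimates into Chavent's theorem. Section 4, which that proof does not use, records the consequences for a search along a geodesic.

The step, the worst path and the constants are all from [1]. Projecting a curve on one of its tangents and measuring angles on the unit sphere is the device of Schmidt's proof of Schur's bow lemma; see [5, 6], and [4, §§8–9] for related distance and angle comparisons. Our intermediate bound (8) corresponds to an arc followed by a segment, a shape familiar from Dubins [3]. What we add is the slope inequality (7), which is not stated in [1], and the resulting proof. No result of these references is used.

## 2 The slope of the residual on a path of bounded curvature

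Let $p:[0,L[\,\to\mathbb R^q$, with $0<L\le\infty$, be parameterized by arc length $\nu$, with locally Lipschitz velocity $v=p'$ and acceleration $a=v'$. The residual is $r=\|p\|$, and the slope of $\frac12r^2$ is $\langle p,v\rangle$. A subscript $0$ denotes a value at $\nu=0$. We assume that $\langle p_0,v_0\rangle<0$, and set

$$\bar\nu_L=-\langle p_0,v_0\rangle,\qquad \bar r_L=\|p_0+\bar\nu_Lv_0\|. \tag{2}$$

Thus $p_0$ has the component $-\bar\nu_L$ along $v_0$, and a component of length $\bar r_L$ orthogonal to $v_0$.

Let $\bar\nu$ be the first zero of $\langle p,v\rangle$, or $L$ if there is none. The residual decreases on $[0,\bar\nu[$, and we call $\bar r$ its limit at $\bar\nu$.

Given $0<R<\infty$, define $d>0$ and $\theta\in\,]0,\pi/2[$ by

$$d\cos\theta=R+\bar r_L,\qquad d\sin\theta=\bar\nu_L. \tag{3}$$

The arc length and the guaranteed residual of [1] are then

$$\begin{aligned}
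\bar\nu_M&=R\theta=R\arctan\frac{\bar\nu_L}{R+\bar r_L},\\
\bar r_M&=d-R=\big((R+\bar r_L)^2+\bar\nu_L^2\big)^{1/2}-R .
\end{aligned} \tag{4}$$

We call $R$ *admissible* for $p$ if $\bar\nu_M<L$ and

$$\|a\|\le 1/R\quad\text{almost everywhere on }[0,\bar\nu_M]. \tag{5}$$

This is hypothesis (30) of [1]. Every small enough $R$ is admissible, because $\bar\nu_M\le\pi R/2$. Finally, put

$$h(\nu)=(R+\bar r_L)\sin\frac{\nu}{R}-\bar\nu_L\cos\frac{\nu}{R}=-d\,\sin\Big(\theta-\frac\nu R\Big). \tag{6}$$

**Proposition 2.1** *If $R$ is admissible, then*

$$\langle p(\nu),v(\nu)\rangle\le h(\nu)\qquad\forall\,\nu\in[0,\bar\nu_M]. \tag{7}$$

**Proof:** Fix $\nu$, write $e=v(\nu)$, and let $\beta$ be the angle between $v_0$ and $e$. Splitting $p_0$ and $e$ along $v_0$ and its orthogonal complement, we get from the Cauchy–Schwarz inequality

$$\langle p_0,e\rangle\le-\bar\nu_L\cos\beta+\bar r_L\sin\beta .$$

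By (5), $v$ moves on the unit sphere with speed at most $1/R$, so $v(\tau)$ makes an angle at most $\tau/R$ with $v_0$. It follows that $R\beta\le\nu$. It also follows, by the triangle inequality, that $v(\tau)$ makes an angle at least $\beta-\tau/R$ with $e$. Therefore

$$\int_0^\nu\langle v(\tau),e\rangle\,d\tau\le\int_0^{R\beta}\cos\Big(\beta-\frac\tau R\Big)d\tau+\int_{R\beta}^\nu 1\,d\tau=R\sin\beta+\nu-R\beta .$$

Adding the two estimates gives

$$\langle p(\nu),e\rangle\le h(R\beta)+\nu-R\beta. \tag{8}$$

The right side is at most $h(\nu)$, because for $0\le\tau\le R\theta$

$$h'(\tau)=\frac dR\cos\Big(\theta-\frac\tau R\Big)\ge\frac{d\cos\theta}{R}=1+\frac{\bar r_L}{R}\ge1 .\qquad\blacksquare$$

**Proposition 2.2** *If $R$ is admissible, then*

$$\bar\nu_M\le\bar\nu,\qquad \bar r\le r(\bar\nu_M)\le\bar r_M,\qquad \bar r_M^{\,2}\le r_0^2-\bar\nu_M\bar\nu_L . \tag{9}$$

**Proof:** Since $h<0$ on $[0,\bar\nu_M[$, inequality (7) gives $\bar\nu_M\le\bar\nu$, and hence $\bar r\le r(\bar\nu_M)$.

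By (2) and (3), $r_0^2=\bar\nu_L^2+\bar r_L^2=d^2+R^2-2Rd\cos\theta$. Integrating $(r^2)'\le 2h$ therefore yields

$$r(\nu)^2\le d^2+R^2-2Rd\cos\Big(\theta-\frac\nu R\Big)\qquad\forall\,\nu\in[0,\bar\nu_M]. \tag{10}$$

At $\nu=\bar\nu_M$ the right side is $(d-R)^2=\bar r_M^{\,2}$. Finally,

$$r_0^2-\bar r_M^{\,2}=2Rd(1-\cos\theta)=2R\,\bar\nu_L\tan\frac\theta2\ge R\theta\,\bar\nu_L .\qquad\blacksquare$$

**Remark (sharpness)** For $q\ge2$, write $p_0=-\bar\nu_Lv_0+\bar r_Lu$ with $u$ a unit vector orthogonal to $v_0$. The worst path of [1] is the circle

$$p_M(\nu)=p_0+Ru+R\Big(v_0\sin\frac\nu R-u\cos\frac\nu R\Big).$$

It satisfies $\langle p_M,p_M'\rangle=h$, so (7) and (10) are equalities for it. Its first stationary point is at $\bar\nu_M$, with residual $\bar r_M$, so neither constant can be improved. Inequality (10) is the pointwise comparison $\|p\|\le\|p_M\|$ of [1, Proposition 2.3].

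**Remark (limit cases)** The two cases left aside are immediate. If $\langle p_0,v_0\rangle=0$, then (9) holds with $\bar\nu_M=\bar\nu=0$ and $\bar r_M=\bar r=r_0$. If $R=\infty$, the path is straight on $[0,\bar\nu_L]$, and (9) holds with $\bar\nu_M=\bar\nu_L$ and $\bar r_M=\bar r_L$.

## 3 The guarantees of the maximum curvature step

Let $F$ be continuously differentiable, and let the search follow a $C^1$ curve $g$ with

$$g(0)=x^k,\qquad g'(0)=y^k,\qquad f'(x^k).y^k<0 .$$

Write $V^k=F'(x^k).y^k$, and let

$$\nu(\alpha)=\int_0^\alpha\|(F\circ g)'(\tau)\|\,d\tau$$

be the arc length of $F\circ g$. The path $p$ is defined by $p(\nu(\alpha))=F(g(\alpha))$. As in [1], it is assumed to have the regularity required in section 2. We have $p_0=F(x^k)$ and $v_0=V^k/\|V^k\|$, so that

$$f'(x^k).y^k=\langle p_0,V^k\rangle=-\|V^k\|\,\bar\nu_L . \tag{11}$$

The maximum curvature step $\alpha_M^k$ associated with $R$ is defined by

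$$\nu(\alpha_M^k)=\bar\nu_M . \tag{12}$$

In [1], $R$ is the initial radius of curvature of $p$ multiplied by a security factor, assumed small enough for (5) to hold. Only admissibility matters here.

**Theorem 3.1** (Chavent [1, Theorem 3.1]) *If $R$ is admissible for $p$, the step defined by (12) satisfies*

$$\nu(\alpha_M^k)=\bar\nu_M\le\bar\nu, \tag{13}$$

$$f(g(\alpha_M^k))\le\tfrac12\bar r_M^{\,2}\le f(x^k)+\omega\,\alpha_M^k\,f'(x^k).y^k, \tag{14}$$

*where*

$$\omega=\frac12\,\frac{\nu(\alpha_M^k)}{\alpha_M^k\|V^k\|}. \tag{15}$$

**Proof:** By (11), (12) and (15),

$$f(g(\alpha_M^k))=\tfrac12r(\bar\nu_M)^2,\qquad f(x^k)+\omega\,\alpha_M^k\,f'(x^k).y^k=\tfrac12\big(r_0^2-\bar\nu_M\bar\nu_L\big).$$

Hence (13) and (14) are contained in (9). $\blacksquare$

Since $\nu'(0)=\|V^k\|$, the coefficient $\omega$ tends to $\frac12$ as the step tends to $0$. This is the sense in which $\omega\simeq\frac12$ in [1].

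## 4 Consequences for a geodesic search

Assume now that $F$ is of class $C^3$ and that its Jacobian $J$ is injective at $x^k$. We compare the line $g_S(\alpha)=x^k+\alpha y^k$ with the geodesic $g_G$ having the same initial data. The latter is defined, as long as $J$ stays injective, by

$$J(g)^T\,(F\circ g)''=0 . \tag{16}$$

Let $p_S$, $p_G$ be the corresponding paths and $k_S$, $k_G$ their curvatures. The two paths share $p_0$ and $v_0$, hence also the functions $\bar\nu_M(R)$ and $\bar r_M(R)$. From (3) and (4),

$$\frac{\partial\bar r_M}{\partial R}=\cos\theta-1<0,\qquad \frac{\partial\bar\nu_M}{\partial R}=\theta-\frac Rd\sin\theta>0,\qquad \bar\nu_M\le R\tan\theta\le\bar\nu_L. \tag{17}$$

**Corollary 4.1**

1. *Along $g_G$, inequality (14) holds with $\omega=\frac12$ for every admissible $R$.*
2. *One has $k_G(0)\le k_S(0)$.*
3. *If $k_G(0)<k_S(0)$, choose $R_G$ and $\delta>0$ such that $k_G\le1/R_G<k_S(0)$ on $[0,\delta]$. If moreover $\bar\nu_L\le\delta$, then $R_G$ is admissible for $p_G$, and $\bar r_M(R_G)<\bar r_M(R_S)$ for every $R_S$ admissible for $p_S$.*

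**Proof:** By (16), $(F\circ g_G)''$ is orthogonal to the range of $J$, which contains $(F\circ g_G)'$. The speed is therefore constant, so $\nu(\alpha)=\alpha\|V^k\|$ and $\omega=\frac12$.

For any $C^2$ curve $g$, the initial curvature of the path is $\|V^k\|^{-2}$ times the length of the component orthogonal to $V^k$ of

$$A=F''(x^k).(y^k,y^k)+J(x^k)\,g''(0).$$

The component of $A$ orthogonal to the range of $J(x^k)$ does not depend on $g$, and for $g_G$ it is all of $A$. This proves the second statement.

For the third, $R_G$ is admissible because $\bar\nu_M(R_G)\le\bar\nu_L\le\delta$. An admissible $R_S$ satisfies $R_S\le1/k_S(0)<R_G$, and (17) concludes. $\blacksquare$

**Remark** We relate this to the three assertions of [1, Theorem 4.1].

- The first asks for a cap $\nu_{max}$ on $\bar\nu_M$ under which the largest admissible radius is at least as large for $p_G$ as for $p_S$. By (17), one can take $\nu_{max}=\bar\nu_M(R)$ for any $R$ admissible for $p_G$.
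- The second follows from Theorem 3.1 and statement 1.
- The third claims a strict gain whenever the Gauss–Newton step is small. This needs a further hypothesis, since $g_G=g_S$ when $F$ is affine. Statement 3 is the version we prove. For the Gauss–Newton direction $\bar\nu_L=\|V^k\|$, so its smallness condition reads $\|V^k\|\le\delta$.

## 5 Conclusion

Under the local curvature bound (5), the three guarantees of the maximum curvature step reduce to the slope inequality (7). The bound $h$ stays negative until $\bar\nu_M$, so the step does not overshoot. Its integral gives the guaranteed residual, and $\tan(\theta/2)\ge\theta/2$ then gives the linear decrease.
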